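# The Price of Curiosity: Sharp Regret Exponents for Active Inference with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inference (AIF) scores a query by its expected reward plus a curiosity coefficient times its information gain. Li et al. (2026a) bound the regret of this rule under a *sufficient curiosity* condition and leave the choice of a tight or adaptive schedule open. We determine what scheduling can achieve when the agent is curious about the objective function, drawn from a Matérn-$\nu$ Gaussian process on $[0,1]^d$. For $\nu<2$, the least Bayesian regret over all adaptive, randomized schedules is $T^{(2\nu+d)/(4\nu+d)+o(1)}$. A fixed power schedule attains this upper bound for every $\nu$. Over sufficiently curious schedules, the least regret is $T^{\min\{1,(2\nu+d)/(4\nu)\}+o(1)}$ for every $\nu$, and it is **linear** when $d>2\nu$. Sufficient curiosity therefore always costs a polynomial factor in this model, and in high dimension it rules out no-regret optimization.

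## 1. Introduction

An agent that optimizes an unknown function must decide how much reward a unit of information is worth. Active inference (Friston et al., 2017) makes this decision through one number, the *curiosity coefficient* $\beta_t$. For Gaussian process (GP) objectives, Li et al. (2026a, Theorem 6.1) prove a regret bound with leading terms $\bar\beta_T\rho_T$ and, up to logarithms, $\sqrt{T\rho_T}$. Here $\bar\beta_T=\max_{t\le T}\beta_t$ and $\rho_T$ is the maximum information gain. The bound requires $\beta_t$ to exceed a history-dependent threshold whose growth is not estimated.

Earlier lower bounds treat restricted families of coefficients. Kolter and Ng (2009) show that a bonus of order $1/n$ can settle on a wrong action. Kandemir and Çelikok (2026) prove linear regret in tabular problems for an information bonus whose weight does not grow. Wang and Zhang (2023) show that GP-UCB with prespecified, polynomially growing optimism is suboptimal in the worst case. None of these results excludes a coefficient that reacts to the data and approaches the $\sqrt T$ rate of other methods (Scarlett, 2018; Iwazaki, 2025; Zheng, 2026). We therefore ask:

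> How small can the regret of AIF be under the *best* curiosity schedule, and can that schedule be sufficiently curious?

We answer for Matérn priors with three results, which to our knowledge are new.

First, we find the **optimal exponent over all schedules** for $\nu<2$ (Theorem 5.1). It lies strictly between $1/2$ and the exponent of the classical $\sqrt{T\rho_T}$ bound.

Second, we find the **optimal exponent under sufficient curiosity** for every $\nu$ (Theorem 6.1). It is strictly worse than the classical exponent. For the Matérn-5/2 kernel, every sufficiently curious agent has linear regret in six or more dimensions.

Third, we find the **exact exponent of information-directed sampling** with information about the whole function, again for $\nu<2$ (Corollary 5.2). The randomized rule is polynomially worse than its deterministic version.

## 2. Preliminaries

### 2.1 Bayesian Optimization

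**Surrogate model.** Let $\mathcal X=[0,1]^d$. The objective $f$ is a continuous, centered, stationary GP on $\mathbb R^d$ with unit variance and spectral density proportional to $(\lambda^2+|\xi|^2)^{-\nu-d/2}$, where $\nu,\lambda>0$. A query $x_t\in\mathcal X$ returns $y_t=f(x_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. All these parameters are fixed and known.

**Policies.** Let $\mathcal F_t$ be generated by the first $t$ observations and an independent random seed. A policy chooses an $\mathcal F_{t-1}$-measurable $x_t$ and may know the horizon $T$. We write $\mu_t$ and $\sigma_t^2$ for the posterior mean and variance, and set

$$f^*=\max_{\mathcal X}f,\qquad \operatorname{gap}(x)=f^*-f(x),\qquad \Delta_t(x)=\mathbb E[\operatorname{gap}(x)\mid\mathcal F_t].$$

### 2.2 Bayesian Experimental Design

The information that one more observation at $x$ carries about $f$ is

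$$I_t(x)=\tfrac12\log\big(1+\sigma_t^2(x)/\sigma^2\big).$$

Since $\sigma_t^2\le1$, this is within constant factors of $\sigma_t^2(x)$. With the known estimates of $\rho_T$, the classical rate $\sqrt{T\rho_T}$ has exponent $(\nu+d)/(2\nu+d)$ (Srinivas et al., 2010; Vakili et al., 2021).

## 3. Active Inference Sets One Price for All Information

The rule of Li et al. (2026a) maximizes $\beta_tI(s;(x,y)\mid\mathcal F_{t-1})-\mathbb E[h_t(y)\mid x,\mathcal F_{t-1}]$, for a latent quantity $s$ and an energy function $h_t$. We study $s=f$ with an affine energy, which Li et al. (2026b) list as the AIF counterpart of GP-UCB. We normalize the energy as $h_t(y)=\mathbb E[f^*\mid\mathcal F_{t-1}]-y$, so that expected energy equals expected regret. The rule becomes

$$x_t\in\arg\max_{x\in\mathcal X}\{\beta_tI_{t-1}(x)-\Delta_{t-1}(x)\}=\arg\max_{x\in\mathcal X}\{\mu_{t-1}(x)+\beta_tI_{t-1}(x)\}.\tag{1}$$

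The same coefficient multiplies information at every location. Raising it to resolve a small uncertainty near the optimum also makes the agent study regions that it knows to be poor.

## 4. Performance Evaluation of Curiosity Schedules

**Definition 4.1 (Curiosity Schedule).** A schedule is any sequence of $\mathcal F_{t-1}$-measurable coefficients $\beta_t\in[0,\infty)$, together with any measurable, possibly randomized, way of breaking ties in (1).

**Definition 4.2 (Sufficient Curiosity; Li et al., 2026a).** A schedule is sufficiently curious if, in every round,

$$\beta_t\ge\min_{x\in\mathcal X}\frac{\mathbb E[h_t(y)\mid x,\mathcal F_{t-1}]}{I_{t-1}(x)}.\tag{2}$$

**Definition 4.3 (Bayesian Regret).** The Bayesian regret is $\mathbb ER_T$, where $R_T=\sum_{t\le T}\operatorname{gap}(x_t)$.

Our rates are expressed through

$$p=1+\frac d{2\nu}.$$

All constants and $o(1)$ terms are uniform over policies.

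## 5. Optimal Curiosity

**Theorem 5.1 (Regret of the Best Schedule).**

**(i) Attainability.** For every $\nu>0$ and $d\ge1$, the schedule $\beta_t=t^{1/(p+1)}$ satisfies $\mathbb ER_T\le T^{p/(p+1)+o(1)}$.

**(ii) Optimality.** For $0<\nu<2$ and $d\ge1$, every schedule satisfies

$$\mathbb ER_T\ge T^{p/(p+1)-o(1)},\qquad\text{where}\quad \frac p{p+1}=\frac{2\nu+d}{4\nu+d}.$$

*Proof.* See Appendix A.

Information-directed sampling (IDS; Russo and Van Roy, 2018) minimizes squared expected regret per unit of information. We consider its version with information about the whole function, as in Kirschner and Krause (2018). *Randomized IDS* draws $x_t$ from a distribution $\pi$ minimizing $(\int\Delta_{t-1}d\pi)^2/\int I_{t-1}d\pi$. *Deterministic IDS* restricts $\pi$ to point masses.

**Corollary 5.2 (Randomization Hurts IDS).** For $0<\nu<2$, randomized IDS has $\mathbb ER_T=T^{p/(p+1)+o(1)}$, whereas deterministic IDS has $\mathbb ER_T\le T^{1/2+o(1)}$.

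*Proof.* See Appendix A.4.

### 5.1 Interpretation of Assumptions

- **Arbitrary adaptivity.** The coefficient need not be bounded, monotone or deterministic. Feedback controllers such as that of Li et al. (2026b) are covered.
- **Smoothness below two.** This range includes the Matérn-1/2 and Matérn-3/2 kernels. In it, the top of the objective is flat enough for a statistically inexpensive perturbation to create a new maximum nearby.

### 5.2 Interpretation of Cumulative Regret Bound

Suppose the largest posterior variance at the horizon is about $1/B$. The proof identifies two costs.

- $B^p$ is the **cost of uniform accuracy**. It takes this many queries in poor regions to reduce the variance to $1/B$ everywhere.
- $T/B$ is the **cost of limited resolution**. While some variance exceeds $1/B$, rule (1) is nearly greedy at reward scales below $1/B$. With probability $T^{-o(1)}$, it then misses an improvement of nearly that size throughout the horizon.

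These costs balance at $B=T^{1/(p+1)}$.

### 5.3 Practical Usability and Implications

For $\nu<2$, adaptation cannot improve the exponent of the increasing schedule $\beta_t=t^{2\nu/(4\nu+d)}$. Corollary 5.2 shows that the remaining distance to $\sqrt T$ comes from the form of rule (1).

## 6. Sufficient Curiosity

**Theorem 6.1 (Regret under Sufficient Curiosity).** Let $\nu>0$ and $d\ge1$.

**(i) Low dimension.** If $d\le2\nu$, every sufficiently curious schedule satisfies

$$\mathbb ER_T\ge T^{p/2-o(1)}=T^{\frac12+\frac d{4\nu}-o(1)}.$$

The schedule with equality in (2) satisfies $\mathbb ER_T\le T^{p/2+o(1)}$.

**(ii) High dimension.** If $d>2\nu$, there is $c>0$ such that, for all large $T$, every sufficiently curious schedule satisfies

$$\mathbb ER_T\ge cT.$$

*Proof.* See Appendix B.

### 6.1 Interpretation of Assumptions

The prior is correct, the posterior is exact, and expected energy equals expected regret. Li et al. (2026a) define energies to be pointwise nonnegative, while the affine energy is nonnegative only in expectation. Using an absolute error instead does not help: with $h_t(y)=|y-\hat y_t|$ for any estimated target $\hat y_t$, condition (2) gives linear regret for all $\nu$ and $d$ (Remark B.2).

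### 6.2 Interpretation of Cumulative Regret Bound

Theorem 6.1 does not contradict a bound containing $\bar\beta_T\rho_T$. It shows that condition (2) can force this term to be at least linear. The table compares the exponents of $T$.

| $(\nu,d)$ | Best schedule | Classical $\sqrt{T\rho_T}$ | Best sufficiently curious schedule |
|---|---|---|---|
| $(1/2,\,1)$ | $2/3$ | $3/4$ | $1$ |
| $(3/2,\,1)$ | $4/7$ | $5/8$ | $2/3$ |
| $(3/2,\,6)$ | $3/4$ | $5/6$ | $1$ (linear regret) |
| $(5/2,\,40)$ | at most $9/10$ | $17/18$ | $1$ (linear regret) |

### 6.3 Practical Usability and Implications

Under (2), the information bonus of every query must cover its entire expected regret. Repeating a good, well-measured query then requires a very large coefficient, which sends the agent to poor regions. A schedule with the rate of Theorem 5.1(i) must violate (2).

## 7. Conclusion and Limitation

For rule (1) with a Matérn prior, the classical exponent can be lowered to $(2\nu+d)/(4\nu+d)$, and no further when $\nu<2$. This improvement requires giving up sufficient curiosity.

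For $\nu\ge2$ we do not determine the optimal exponent over unrestricted schedules, although Theorems 5.1(i) and 6.1 hold there. The lower bounds concern curiosity about $f$, and do not cover other latent quantities, such as the maximizer, or arbitrary nonlinear energies. We have not optimized the $T^{o(1)}$ factors.

## Appendix A. Proof of Theorem 5.1

Throughout, $T$ is large and $L=\log T$. Constants $c,C>0$ may depend on the model and on fixed auxiliary parameters. Cubes are closed and axis-parallel, and $aQ$ is the concentric dilation of $Q$ by a factor $a$. A *dyadic cube* is a cell of the regular partition of $\mathcal X$ with side $2^{-j}$. Define

$$v_t=\sigma_{t-1}^2(x_t),\qquad V_t=\max_{\mathcal X}\sigma_{t-1}^2,\qquad r_t=\Delta_{t-1}(x_t),$$

$$e_t=\max_{\mathcal X}\mu_{t-1}-\mu_{t-1}(x_t),\qquad D_t=2\,\mathbb E\big[\max_{\mathcal X}|f|\ \big|\ \mathcal F_{t-1}\big].$$

These variables are $\mathcal F_{t-1}$-measurable and satisfy $0\le e_t\le r_t\le D_t$. The sequence $V_t$ is nonincreasing, and $\mathbb ER_T=\mathbb E\sum_tr_t$.

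### A.1 Gaussian Tools

We use the following standard facts (Bogachev, 1998; Adler and Taylor, 2007). Let $H$ be the reproducing kernel Hilbert space of $f$ on $\mathcal X$.

**(F1) Posterior.** At a stopping time $\tau\le T$, the posterior is Gaussian, with Cameron–Martin space $H$ and norm

$$\|g\|_\tau^2=\|g\|_H^2+\sigma^{-2}\sum_{t\le\tau}g(x_t)^2.$$

A finite linear combination $\Phi(f)$ of function values has posterior variance $\sup_{g\ne0}\Phi(g)^2/\|g\|_\tau^2$. Taking $g$ to be a kernel section gives $\sigma_t^2(x)\ge c/T$.

**(F2) Bumps.** For fixed $\phi\in C_c^\infty(\mathbb R^d)$ and $w\le2$, the spectral formula for the norm gives $\|\phi((\cdot-z)/w)\|_H^2\le C_\phi w^{-2\nu}$. Thus every cube $Q$ of side $w\le 2$ has a bump $0\le\phi_Q\le1$ that equals $1$ on $\frac12Q$, vanishes outside the interior of $Q$, and satisfies $\|\phi_Q\|_H^2\le C_0w^{-2\nu}$.

**(F3) Suprema.** Consider a centered Gaussian process on a fixed cube, with variances at most $1$ and $L^2$ increments at most $M|x-x'|^\alpha$. Its expected absolute supremum is at most $C\sqrt{\log(2+M)}$ (Dudley). For any bounded centered Gaussian process with variances at most $s^2$, the supremum exceeds its mean by $z$ with probability at most $e^{-z^2/2s^2}$ (Borell–TIS). Doob's inequality applied to $e^{D_t}$ then gives

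$$\mathbb P\big(\max_tD_t>z\big)\le Ce^{-z}.\tag{3}$$

**(F4) Paths.** On bounded sets, $f$ is Hölder continuous with square-integrable Hölder norm, and it is $C^2$ if $\nu>2$. Every smooth function lies in the support of its law on $C(\mathcal X)$, and on $C^2(\mathcal X)$ if $\nu>2$.

Let $x^*$ be a maximizer and $\mathcal X_0=[1/3,2/3]^d$. Let $G$ be the event that $\operatorname{gap}\ge1$ on $\mathcal X\setminus\mathcal X_0$ and, if $\nu>2$, that also $\operatorname{gap}(x)\ge|x-x^*|^2$ on $\mathcal X$. Approximating a steep concave quadratic in (F4) shows that $\kappa:=\mathbb P(G)>0$.

We represent an outcome as $(f,\omega)$, where $\omega$ lists the seed and the observations. For an event $E$ and $g\in H$, put $E+g=\{(f+g,\omega):(f,\omega)\in E\}$. This shift leaves every query unchanged.

**Lemma A.1 (Shifts).** For $i\le M$, let $g_i\in H$ be deterministic and let $\tau_i\le T$ be a stopping time. Let $E_i$ be an event determined by $f$ and $\mathcal F_{\tau_i}$, on which $\|g_i\|_{\tau_i}^2\le\Lambda$. Then, for $0<\theta<1$,

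$$\sum_i\mathbb P(E_i)\le e^{\Lambda/(2\theta)}M^\theta\Big(\sum_i\mathbb P(E_i+g_i)\Big)^{1-\theta}.$$

In particular, if $M\le T^C$, $\Lambda=o(L)$ and $\sum_i\mathbb P(E_i)\ge T^{-o(1)}$, then $\sum_i\mathbb P(E_i+g_i)\ge T^{-o(1)}$.

*Proof.* Condition on $\mathcal F_{\tau_i}$. By the Cameron–Martin formula, the law of $f+g_i$ has a lognormal density relative to that of $f$, with mean $1$ and log-variance $\|g_i\|_{\tau_i}^2$. Its $L^{1/\theta}$ norm is at most $\exp(\|g_i\|_{\tau_i}^2/(2\theta))$. Hölder's inequality gives

$$\mathbb P(E_i\mid\mathcal F_{\tau_i})\le e^{\Lambda/(2\theta)}\,\mathbb P(E_i+g_i\mid\mathcal F_{\tau_i})^{1-\theta},$$

since the left side vanishes when the squared norm exceeds $\Lambda$. Take expectations and sum, using concavity twice. For the last assertion, take $\theta=\sqrt{\Lambda/L}$. ∎

### A.2 Upper Bound

The next two lemmas build on the local information estimates of Janz et al. (2020) and Iwazaki (2025). Counting near-optimal cells in expectation is used by Zheng (2026) for smooth priors.

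**Lemma A.2 (Local Information).** There is $C_1\ge1$ for which the following holds on every run. Let $S$ be a set of $n$ rounds with $V_t\le V$, whose queries lie in one cube of side $w\le1$. Then

$$\sum_{t\in S}v_t\le C_1\big(\log(1+nV)+nw^{2\nu}\big).\tag{4}$$

If also $v_t\ge v$ on $S$, where $2C_1w^{2\nu}\le v\le V$, then

$$n\le Cv^{-1}\log(2V/v).\tag{5}$$

*Proof.* In the spectral representation of $f$, discard the frequencies $|\xi|>1/w$. Replace the remaining exponentials by their Taylor polynomials of degree $\lfloor\nu\rfloor$ at the center of the cube. This writes $f$ on the cube as a random polynomial plus a remainder of variance at most

$$C\int\min\{1,w|\xi|\}^{2\lfloor\nu\rfloor+2}\,|\xi|^{-2\nu-d}\,d\xi\le Cw^{2\nu}.$$

The polynomials form a space of fixed dimension $k$. Projecting off this space shows that the eigenvalues of the prior covariance matrix of the $n$ points, other than the largest $k$, sum to at most $Cnw^{2\nu}$.

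Let $K$ be the posterior covariance matrix of these points just before the first round of $S$. It is dominated by the prior matrix, and its eigenvalues are at most $nV$. Ignoring later observations outside $S$ only increases variances, so

$$c\sum_{t\in S}v_t\le\log\det(\mathrm{Id}+K/\sigma^2)\le k\log(1+nV/\sigma^2)+Cnw^{2\nu}.$$

This proves (4). Under the additional hypothesis, (4) gives $nv\le2C_1[\log(1+nv)+\log(V/v)]$, which implies (5). ∎

**Lemma A.3 (Counting Queries).** Let $\theta,\Delta>0$ and $0<v\le V\le1$. Put $\delta=\min\{1,\max\{\Delta,\sqrt v\}\}$. For every policy,

$$\mathbb E\,\#\{t\le T:v_t\ge v,\ V_t\le V,\ r_t\le\Delta\}\le C_\theta\,\delta^{-\theta}\,\frac{\log(2V/v)}v\Big(\frac{\delta^2}v\Big)^{p-1}.\tag{6}$$

Consequently, uniformly in $B\ge1$,

$$\mathbb E\sum_{t\le T}v_t\,\mathbf 1\{r_t\le Bv_t\}\le T^{o(1)}B^{p-1}.\tag{7}$$

*Proof.* Call a cube of side $(v/2C_1)^{1/(2\nu)}$ *small*. By (5), a small cube contains at most $Cv^{-1}\log(2V/v)$ of the counted queries. If $\delta=1$, cover $\mathcal X$ by $Cv^{-(p-1)}$ small cubes to obtain (6).

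Suppose $\delta<1$, and let $w$ be the least power of two with $w^\nu\ge\delta$. For a dyadic cube $Q$ of side $w$, let $E_Q=\{\min_Q\operatorname{gap}\le2w^\nu\}$. On $E_Q+3w^\nu\phi_{2Q}$, all maximizers lie in $2Q$, so at most $3^d$ of these shifted events occur together. The shifts have bounded $H$-norm. Lemma A.1 at time zero therefore gives $\sum_Q\mathbb P(E_Q)\le C_\theta\delta^{-\theta}$ for every $\theta>0$.

By Markov's inequality, each counted query has $\operatorname{gap}(x_t)\le2\delta$ with conditional probability at least $1/2$. It thus suffices, at the cost of a factor $2$, to count the queries in cubes $Q$ for which $E_Q$ holds. Each such cube is covered by $C(\delta^2/v)^{p-1}$ small cubes, which proves (6).

For (7), divide the rounds into $O(L)$ classes $v\le v_t<2v$. Apply (6) with $V=1$ and $\Delta=2Bv$, and note that

$$\delta^2/v\le\max\{1,\min\{4B^2v,1/v\}\}\le2B.$$

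Since $\delta\ge c/\sqrt T$ and $\theta$ is arbitrary, (7) follows. ∎

**Lemma A.4 (An Efficient Query).** For each $t<T$, there is $z\in\mathcal X$ with $\Delta_t(z)^2\le C_2LI_t(z)$.

*Proof.* Given $\mathcal F_t$, the process $Z=(f-\mu_t)/\sigma_t$ has unit variance. Conditioning reduces the variance of increments, and $\sigma_t\ge c/\sqrt T$. Hence $Z$ has $L^2$ increments at most $C\sqrt T|x-x'|^\alpha$ for some $\alpha>0$. By (F3), there is $a=C\sqrt L$ with $\mathbb E[(\max Z-a)_+\mid\mathcal F_t]\le1/T$.

Let $z$ maximize $\mu_t+a\sigma_t$. Then $f^*\le\mu_t(z)+a\sigma_t(z)+(\max Z-a)_+$, so $\Delta_t(z)\le a\sigma_t(z)+1/T\le C\sqrt L\,\sigma_t(z)$. ∎

**Proof of Theorem 5.1(i).** Comparing $x_t$ with the point of Lemma A.4 gives

$$r_t-\beta_tI_{t-1}(x_t)\le\sup_{I\ge0}\big(\sqrt{C_2LI}-\beta_tI\big)=\frac{C_2L}{4\beta_t}.$$

Thus either $r_t\le C_2L/(2\beta_t)$, or $r_t\le2\beta_tI_{t-1}(x_t)\le\beta_Tv_t/\sigma^2$. By (7),

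$$\mathbb ER_T\le CL\sum_{t\le T}\beta_t^{-1}+T^{o(1)}\beta_T^p\le T^{p/(p+1)+o(1)}.\qquad∎$$

### A.3 Lower Bound

The first lemma eliminates the schedule from the problem.

**Lemma A.5 (Exchange Rate).** There is $C_3\ge1$ such that every schedule satisfies $e_t\le C_3D_tv_t/V_t$, and every sufficiently curious schedule satisfies $r_t\le C_3D_tv_t/V_t$.

*Proof.* Let $s=e_t$ in the first case and $s=r_t$ in the second, and assume $s>0$. We have $s\le\beta_tI_{t-1}(x_t)$. This follows in the first case by comparing $x_t$ with a maximizer of $\mu_{t-1}$, and in the second from (1) and (2).

Let $z$ have the largest posterior variance. Rule (1) gives $\beta_tI_{t-1}(z)\le\beta_tI_{t-1}(x_t)+D_t$. Since $s\le D_t$,

$$c\,\frac{V_t}{v_t}\le\frac{I_{t-1}(z)}{I_{t-1}(x_t)}\le1+\frac{D_t}s\le\frac{2D_t}s.\qquad∎$$

**Lemma A.6 (Cost of Uniform Accuracy).** For every policy and all sufficiently large $B$,

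$$\mathbb ER_T\ge cB^p\,\mathbb P(V_T\le1/B)^2.$$

*Proof.* Let $F=\{V_T\le1/B\}$, and let $w$ be the least power of two with $C_0w^{-2\nu}\le B/2$. On $F$, fact (F1) gives $\|\phi_Q\|_T^2\ge B$ for every dyadic cube $Q$ of side $w$. The interior of each such cube therefore holds at least $\sigma^2B/2$ queries.

It follows that $Q_1=[0,1/4]^d$ and $Q_2=[3/4,1]^d$ each hold at least $cB^p$ queries. Hence $R_T\ge cB^p|W|$ on $F$, where $W=\max_{Q_1}f-\max_{Q_2}f$.

Choose $g\in H$ equal to $1$ on $Q_1$ and $0$ on $Q_2$. Write $f=\xi g+\tilde f$, with $\xi\sim\mathcal N(0,\|g\|_H^{-2})$ independent of $\tilde f$. Then $W$ is $\xi$ plus an independent variable, so $\mathbb P(|W|\le z)\le Cz$. Taking $z=\mathbb P(F)/(2C)$ gives $\mathbb E[|W|\mathbf 1_F]\ge c\,\mathbb P(F)^2$. ∎

To control the shape of $f$ at a random location, define

$$Y_w(x)=w^{-\nu}\sup_{\|u\|_\infty\le w}|2f(x)-f(x+u)-f(x-u)|.$$

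A union bound at a single scale loses a factor $\sqrt L$, which is too much for Lemma A.1. The next lemma spreads this loss over many scales.

**Lemma A.7 (Second Differences).** Let $\nu<2$, and let $\mathcal W$ consist of $m$ distinct powers of two in $[T^{-1/\nu},1]$. Then

$$\mathbb E\sup_{x\in\mathcal X}\sum_{w\in\mathcal W}Y_w(x)\le C\sqrt{mL}.$$

*Proof.* Fix $x$. For $u\in[-1,1]^d$, the second difference with step $wu$ has spectral multiplier $2(1-\cos(wu\cdot\xi))e^{ix\cdot\xi}$. With $s=w|\xi|$,

$$|\cos(wu\cdot\xi)-\cos(wu'\cdot\xi)|\le C|u-u'|^{\nu/2}\min\{s^2,s^{\nu/2}\}.$$

After division by $w^\nu$, increments in $u$ thus have variance at most

$$C|u-u'|^\nu\int_0^\infty\min\{s^4,s^\nu\}\,s^{-2\nu-1}\,ds\le C|u-u'|^\nu.$$

The process vanishes at $u=0$, so (F3) gives $\mathbb EY_w(x)\le C$.

The sum $\sum_wY_w(x)$ is the supremum of a Gaussian process indexed by one step and one sign per scale. Put $\psi(s)=\min\{s^{2-\nu},s^{-\nu}\}$. Since the scales are distinct powers of two, $\sum_w\psi(w|\xi|)\le C$. The variances of this process are therefore at most

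$$C\int\Big(\sum_w\psi(w|\xi|)\Big)^2\frac{d\xi}{|\xi|^d}\le C\sum_w\int\psi(w|\xi|)\frac{d\xi}{|\xi|^d}\le Cm.$$

By Borell–TIS, the expected maximum of the sum over a grid of $T^C$ points is at most $Cm+C\sqrt{mL}$. This is at most $C\sqrt{mL}$, because $m\le CL$. By (F4), a sufficiently fine polynomial grid has expected discretization error at most $1$. ∎

The next lemma is the main step. It uses change of measure as in Lai and Robbins (1985), with local bumps as in Scarlett et al. (2017), and applies it twice. We first lower a small region near the optimum until the policy abandons it. We then raise a new maximum inside that region.

**Lemma A.8 (Trapping a Nearly Greedy Policy).** Let $\nu<2$ and $B=T^b$, with $0<b<1/2$ fixed. Every policy that always satisfies $e_t\le Bv_t$ has

$$\mathbb P\big(R_T\ge T^{1-o(1)}/B\big)\ge T^{-o(1)}.$$

*Proof.* **Step 1: a nearly optimal cube.** Let $\mathcal W$ consist of the $m=\lceil\sqrt L\rceil$ largest powers of two with $L^{1/3}w^\nu\le1/B$. Lemma A.7 gives $\mathbb E\min_wY_w(x^*)\le CL^{1/4}$. With probability at least $\kappa/2$, therefore, $G$ holds and $Y_w(x^*)\le L^{1/3}$ for some $w\in\mathcal W$.

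On $G$, the points $x^*\pm u$ lie in $\mathcal X$ whenever $\|u\|_\infty\le w$, so

$$\operatorname{gap}(x^*+u)\le2f(x^*)-f(x^*+u)-f(x^*-u)\le w^\nu Y_w(x^*).$$

We can thus fix a deterministic $w\in\mathcal W$ with the following property, where $A=L^{1/3}w^\nu$. With probability at least $\kappa/(2m)$, some dyadic cube of side $w$ has $f\ge f^*-A$ throughout. Note that $T^{-o(1)}/B\le A\le1/B$.

Set $q=\lceil\log L\rceil$ and $N=\lceil C_4L/A^2\rceil$, with $C_4\ge4C_1$ chosen below. Since $b<1/2$, we have $N\le T/4$. We use three levels of cubes:

- $Q$ ranges over the dyadic cubes of side $w$;
- $Q'$ ranges over the $q^d$ congruent subcubes of $Q$;
- $Q''$ ranges over the $q^d$ congruent subcubes of $\frac12Q'$.

There are at most $M=T^{1+d/\nu}$ cubes in total.

**Step 2: concentration.** Let $\tau_Q$ be the round of the $N$th query in $Q$, with $\tau_Q=\infty$ if there is none. When it is finite, let $\bar f_Q$ be the average of $f$ over these $N$ queries. Let $S_{Q'}$ consist of the first $N$ rounds in $(\tau_Q,T]$ with $x_t\in\frac12Q'$, or of all such rounds if there are fewer. Let $\mathcal G$ be the event that, for all $Q$ and $Q'$,

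$$\max_{\mathcal X}\mu_t\ge\bar f_Q-A\quad\text{for }\tau_Q\le t\le T,\tag{8}$$

$$\sum_{t\in S_{Q'}}\big(\mu_{t-1}(x_t)-f(x_t)\big)\le AN.\tag{9}$$

For $t\ge\tau_Q$, the posterior of $\bar f_Q$ is Gaussian with mean at most $\max\mu_t$. Its variance is at most $\sigma^2/N$, by (F1) and Cauchy–Schwarz. Each instance of (8) therefore fails with probability at most $e^{-cA^2N}$.

For (9), write each summand as $(\mu_{t-1}(x_t)-y_t)+\varepsilon_t$. Membership in $S_{Q'}$ is predictable. The first term is centered Gaussian given $\mathcal F_{t-1}$, with variance at most $1+\sigma^2$. The second is centered Gaussian given $\mathcal F_{t-1}$ and $f$. Applying the exponential martingale bound to each sum shows that (9) fails with probability at most $2e^{-cA^2N}$.

Choose $C_4$ so large that $\mathbb P(\mathcal G^c)\le1/(MT)$.

**Step 3: lowering a subcube.** Let $E_{Q'}$ be the event that $f\ge f^*-A$ on $Q$ and that the interior of $Q'$ receives at most $N/q^d$ queries up to round $\tau_Q\wedge T$. By Step 1 and the pigeonhole principle, $\sum_{Q'}\mathbb P(E_{Q'})\ge\kappa/(2m)$. On $E_{Q'}$,

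$$\|6A\phi_{Q'}\|^2_{\tau_Q\wedge T}\le C\big(L^{2/3}q^{2\nu}+L/q^d\big)=o(L).$$

Put $F_{Q'}=(E_{Q'}-6A\phi_{Q'})\cap\mathcal G$. Lemma A.1 and Step 2 give

$$\sum_{Q'}\mathbb P(F_{Q'})\ge T^{-o(1)}-1/T=T^{-o(1)}.$$

Consider an outcome in $F_{Q'}$, and let $a=\max_{\mathcal X}(f+6A\phi_{Q'})$. Then

$$f\le a\ \text{ on }\mathcal X,\qquad a-7A\le f\le a-6A\ \text{ on }\tfrac12Q'.\tag{10}$$

We claim that $\frac12Q'$ receives at most $2N$ queries. This is clear if $\tau_Q=\infty$. Otherwise, at most a fraction $q^{-d}$ of the queries defining $\bar f_Q$ were lowered, so

$$\bar f_Q\ge a-A-6A/q^d\ge a-2A.$$

By (8) and the hypothesis on the policy, $\mu_{t-1}(x_t)\ge a-3A-Bv_t$ for all $t>\tau_Q$. If $|S_{Q'}|=N$, then (4) and $B\le1/A$ give

$$B\sum_{t\in S_{Q'}}v_t\le\frac{2C_1L}A+C_1ANL^{-2/3}\le AN.$$

By (10), the sum in (9) would then be at least $3AN-AN=2AN$, a contradiction. Hence $|S_{Q'}|<N$, which proves the claim.

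**Step 4: raising a new maximum.** Let $F_{Q''}$ be the event that $F_{Q'}$ holds and the interior of $Q''$ receives at most $2N/q^d$ of the $T$ queries. By the claim, $\sum_{Q''}\mathbb P(F_{Q''})\ge T^{-o(1)}$. On $F_{Q''}$,

$$\|9A\phi_{Q''}\|_T^2\le C\big(L^{2/3}q^{4\nu}+L/q^d\big)=o(L).$$

A second application of Lemma A.1 gives $\sum_{Q''}\mathbb P(F_{Q''}+9A\phi_{Q''})\ge T^{-o(1)}$.

By (10), the shifted objective is at least $a+2A$ at the center of $Q''$ and at most $a$ outside its interior. All its maximizers lie in that interior, so the shifted events are disjoint. On each of them,

$$R_T\ge2A(T-2N)\ge AT\ge T^{1-o(1)}/B.\qquad∎$$

**Proof of Theorem 5.1(ii).** Take $B=T^{1/(p+1)}$, whose exponent is below $1/2$. Modify the given policy so that it maximizes the posterior mean from the first round in which it would violate $e_t\le Bv_t$. Lemma A.8 applies to the modified policy.

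By Lemma A.5, the two runs agree whenever the original run has $\max_tD_t\le L$ and $V_T>C_3L/B$. Using (3), the original policy therefore satisfies

$$\mathbb P\big(R_T\ge T^{1-o(1)}/B\big)+\mathbb P\big(V_T\le C_3L/B\big)\ge T^{-o(1)}.$$

One of these two probabilities is at least $T^{-o(1)}$. If it is the first, then $\mathbb ER_T\ge T^{1-o(1)}/B$. If it is the second, Lemma A.6 gives $\mathbb ER_T\ge T^{-o(1)}B^p$. Both bounds equal $T^{p/(p+1)-o(1)}$. ∎

### A.4 Proof of Corollary 5.2

Let $\bar\Delta,\bar I>0$ be the averages of $\Delta_{t-1},I_{t-1}$ under the IDS distribution $\pi$, and put $\beta_t=\bar\Delta/(2\bar I)$. Differentiating the information ratio toward a point mass gives

$$\Delta_{t-1}(x)-\beta_tI_{t-1}(x)\ge\bar\Delta-\beta_t\bar I\quad\text{for every }x.$$

Averaging shows that equality holds $\pi$-almost surely; this description of the support appears in Kirschner et al. (2021). Randomized IDS is therefore a curiosity schedule, and Theorem 5.1(ii) applies.

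For either version of IDS, Lemma A.4 and Cauchy–Schwarz give $(\mathbb ER_T)^2\le CLT\,\mathbb E\sum_tv_t$. By (7),

$$\mathbb E\sum_tv_t\le T^{o(1)}B^{p-1}+\mathbb ER_T/B.$$

Taking $B=T^{1/(p+1)}$ and solving the quadratic inequality gives $\mathbb ER_T\le T^{p/(p+1)+o(1)}$.

Deterministic IDS satisfies $r_t\le C\sqrt{Lv_t}$ in every round. Applying (6) to each class $v\le v_t<2v$ gives $\mathbb E\sum_tv_t\le T^{o(1)}$, so $\mathbb ER_T\le T^{1/2+o(1)}$. ∎

## Appendix B. Proof of Theorem 6.1

By Lemma A.5, a sufficiently curious agent that leaves some variance large can use a well-measured query only if its expected regret is very small. We first show that it cannot reliably find such a query.

**Lemma B.1 (Limited Precision).** Fix $0<\eta<1/4$. For any policy, let $U$ be the event that

$$r_t\le\sqrt T\,v_t\ \text{ for all }t\le T,\qquad\text{and}\qquad r_t\le T^{-1/2-2\eta}\ \text{ for some }t\le T.$$

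Then $\mathbb P(U)\le1-c_\eta$ for large $T$, where $c_\eta>0$.

*Proof.* Let $\hat x$ be the first query with $r_t\le T^{-1/2-2\eta}$, or $x_T$ if there is none. Put $\zeta=T^{-1/2-\eta}$ and $U'=U\cap\{\operatorname{gap}(\hat x)\le\zeta\}$. Markov's inequality at that round gives $\mathbb P(U\setminus U')\le T^{-\eta}$, so it suffices to bound $\mathbb P(U')$ away from $1$. On $G\cap U'$ we have $\hat x\in\mathcal X_0$. Let $\mathbf e$ be the first coordinate vector.

**Case $\nu<2$.** If $\mathbb P(\hat x\in\mathcal X_0)\le\kappa/2$, then $\mathbb P(G\setminus U')\ge\kappa/2$ and we are done. Assume otherwise.

There are at least $cL$ powers of two with $\zeta\le w^\nu\le T^{-1/2}$. By Lemma A.7, one of them has $\mathbb EY_w(\hat x)\le C$. Put

$$W=f(\hat x+w\mathbf e)+f(\hat x-w\mathbf e)-2f(\hat x).$$

By Markov's inequality, with probability at least $\kappa/4$ we have both $\hat x\in\mathcal X_0$ and $\mathbb E[W\mid\mathcal F_T]\ge-4Cw^\nu/\kappa$. On this event, testing (F1) with the bump of side $w$ centered at $\hat x$ gives

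$$\operatorname{Var}(W\mid\mathcal F_T)\ge\frac4{C_0w^{-2\nu}+T/\sigma^2}\ge cw^{2\nu}.$$

The conditional probability that $W>2w^\nu$ is then bounded below by a positive constant. When this happens, $\operatorname{gap}(\hat x)>w^\nu\ge\zeta$, so $U'$ fails.

**Case $\nu\ge2$.** Put $\ell=T^{-1/(4\nu-4)}$ and $u=\sqrt\zeta$, so that $u=o(\ell)$. Let $Q$ be the cube of side $\ell$ centered at $\hat x$, and let $g(x)=(x-\hat x)_1\,\phi_Q(x)$. By (F2), $\|g\|_H^2\le C\ell^{2-2\nu}=C\sqrt T$. Hence

$$J:=\|g\|_T^2\le C\sqrt T+\sigma^{-2}\sum_{t:\,x_t\in Q}|x_t-\hat x|^2.$$

We prove two estimates:

$$\mathbb P\big(G\cap U',\ J\le L^4\sqrt T\big)=o(1),\tag{11}$$

$$\mathbb P\big(G\cap U',\ J>L^4\sqrt T\big)\le\kappa/2+o(1).\tag{12}$$

Together they give $\mathbb P(G\setminus U')\ge\kappa/2-o(1)$, as required.

*Proof of (11).* A second difference with step $u\mathbf e$ has prior variance at most

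$$C\int\min\{1,u|\xi|\}^4(1+|\xi|)^{-2\nu-d}\,d\xi\le CLu^4.$$

The grid argument of Lemma A.7 bounds its expected absolute supremum over $\mathcal X$ by $CLu^2$. With probability $1-o(1)$, this supremum is at most $L^2u^2$.

If $G\cap U'$ also holds, the two differences $f(\hat x\pm u\mathbf e)-f(\hat x)$ are each at most $u^2$, and their sum is at least $-L^2u^2$. Therefore

$$|f(\hat x+u\mathbf e)-f(\hat x-u\mathbf e)|\le(L^2+2)u^2.$$

For $\hat x\in\mathcal X_0$, testing (F1) with $g$ shows that this difference has posterior variance at least $4u^2/J$. When $J\le L^4\sqrt T$, the Gaussian density bound gives the displayed event conditional probability at most $CL^2u\sqrt J\le CL^4T^{-\eta/2}$. This proves (11).

*Proof of (12).* If $\nu=2$, then $T\ell^2=\sqrt T$, so $J\le C\sqrt T$ always. Suppose $\nu>2$, and put $v_\circ=2C_1\ell^{2\nu}$. By (5), the queries in $Q$ with $v_t\ge v_\circ$ contribute at most $CL\ell^2/v_\circ\le CL\sqrt T$ to $J$.

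For the other queries, define the predictable set

$$S=\big\{t\le T:\ v_t<v_\circ,\ \ r_t\le\sqrt T\,v_t,\ \ \mathbb P(G\mid\mathcal F_{t-1})\ge\kappa/2\big\}.$$

Consider $t\in S$ with $v\le v_t<2v$. With conditional probability at least $\kappa/4$, the event $G$ holds and $\operatorname{gap}(x_t)\le8\sqrt T\,v/\kappa$. Since $v<v_\circ$, we have $\sqrt T\,v\le Cv^{1/\nu}$. Quadratic growth on $G$ then places $x_t$ within distance $Cv^{1/(2\nu)}$ of $x^*$.

By (5), that ball holds at most $CL/v$ queries with $v_t\ge v$. So this class of rounds has expected size at most $CL/v$. Summing over the $O(L)$ classes gives

$$\mathbb E\sum_{t\in S}\operatorname{gap}(x_t)=\mathbb E\sum_{t\in S}r_t\le CL^2\sqrt T.$$

Thus $\sum_{t\in S}\operatorname{gap}(x_t)\le L^3\sqrt T$ with probability $1-o(1)$.

By optional stopping, the probability that $G$ holds and $\mathbb P(G\mid\mathcal F_{t-1})<\kappa/2$ for some $t\le T$ is at most $\kappa/2$. On $G\cap U'$, outside these two exceptional events, every round with $v_t<v_\circ$ belongs to $S$, and

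$$\sum_{t\in S}|x_t-\hat x|^2\le2\sum_{t\in S}\operatorname{gap}(x_t)+2T\zeta\le CL^3\sqrt T.$$

Then $J\le L^4\sqrt T$, which proves (12). ∎

**Proof of Theorem 6.1.** *Upper bound.* With equality in (2), Lemma A.4 and $I_{t-1}\ge c/T$ give $\beta_t\le C\sqrt{LT}$. Hence $r_t\le\beta_tI_{t-1}(x_t)\le C\sqrt{LT}\,v_t$, and (7) gives $\mathbb ER_T\le T^{p/2+o(1)}$.

*Lower bounds.* Choose the parameters as follows.

- If $p\le2$, fix any $\eta\in(0,1/8)$ and put $B=T^{1/2-4\eta}$.
- If $p>2$, put $\eta=(1/2-1/p)/4$ and $B=(\epsilon T)^{1/p}$, with $\epsilon\in(0,1)$ chosen below.

In both cases $B\le T^{1/2-4\eta}$. By (3), we can fix $D\ge1$ with $\mathbb P(\max_tD_t>D)\le c_\eta/4$. Let

$$E=\{\max_tD_t\le D,\ V_T>1/B\}.$$

On $E$, Lemma A.5 gives $r_t\le C_3Dv_t/V_t\le C_3DBv_t\le\sqrt T\,v_t$ in every round. If some round also has $v_t<T^{\eta-1}$, then $r_t\le T^{-1/2-2\eta}$ in that round, so $U$ holds. Consequently, on $E\setminus U$, all $T$ rounds belong to

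$$S=\big\{t\le T:\ v_t\ge T^{\eta-1},\ \ V_t>1/B,\ \ r_t\le C_3Dv_t/V_t\big\}.$$

To bound $\mathbb E|S|$, classify its rounds by powers of two $v,V$ with $v\le v_t<2v$ and $V/2<V_t\le V$. Put $a=v/V\le1$. Within a class, $r_t\le4C_3Da$, so (6) applies with $\delta$ comparable to $\max\{a,\sqrt v\}$. Fix $0<\theta\le\eta/2$, with $2\theta<p-2$ if $p>2$. Using $\log(2/a)\le Ca^{-\theta}$, the expected size of the class is at most

$$\begin{cases}C\,v^{-1-2\theta},&a<V,\\[2pt] C\,V^{-p}a^{p-2-2\theta},&a\ge V.\end{cases}$$

The classes in the first line contribute at most $CL^2T^{(1-\eta)(1+\eta)}=o(T)$. For the second line, sum the geometric series over $V\le a\le1$ and $1/B<V\le1$.

- If $p\le2$, the sum is at most $CB^{2+2\theta}=o(T)$.
- If $p>2$, it is at most $CB^p=C\epsilon T$, with $C$ independent of $\epsilon$.

For small enough $\epsilon$ and large $T$, Markov's inequality gives $\mathbb P(E\setminus U)\le c_\eta/4$. By Lemma B.1, $\mathbb P(E)\le1-3c_\eta/4$, and therefore $\mathbb P(V_T\le1/B)\ge c_\eta/2$.

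Lemma A.6 now yields $\mathbb ER_T\ge cB^p$. If $p>2$, that is, $d>2\nu$, this is linear in $T$. If $p\le2$, it equals $cT^{p/2-4p\eta}$ with $\eta$ arbitrarily small. ∎

**Remark B.2 (Absolute-Error Energy).** Let $h_t(y)=|y-\hat y_t|$, where $\hat y_t$ is $\mathcal F_{t-1}$-measurable, and suppose the resulting AIF policy satisfies (2). The expected energy is at least $\sigma\sqrt{2/\pi}$, and it varies over $\mathcal X$ by at most $D_t+1$. The comparison in Lemma A.5 then gives $V_t\le C(1+D_t)v_t$.

By (3), with probability at least $1/2$ we have $v_t\ge cV_t$ in every round. On this event, covering $\mathcal X$ by small cubes and applying (5) shows that at most $CV^{-p}$ rounds have $V/2<V_t\le V$. Summing over powers of two gives $T\le CV_T^{-p}$. Lemma A.6 then gives $\mathbb ER_T\ge cT$ for every $\nu$ and $d$.
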